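# On the exact approximation threshold for preconditioned weight decay under the PL condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** A gradient step with a diagonal preconditioner $D$ and decoupled weight decay $\lambda$ is a preconditioned gradient step for the target $\tilde F(w)=f(w)+\frac\lambda2w^\top Dw$. We determine how well this target can be minimized when the loss $f$ has minimum zero, has curvature in $[-\ell,L]$ with $0<\ell\le L$, and satisfies the Polyak–Łojasiewicz (PL) condition with constant $\mu<L$. If the entries of $\lambda D$ lie in $[a,b]$, the threshold for the ratio $\tilde F(w)/\min\tilde F$ is

$$\rho=1+\frac ba\cdot\frac{L-\mu}{\mu+b}\cdot\frac{(\ell-a)_+}{L+\ell}.$$

Every larger ratio is attained with a dimension-free number of gradients. In the worst case over such $D$, every smaller ratio requires exponentially many queries in the dimension, even with randomization and derivatives of all orders. We also give upper and lower bounds for each individual $D$, and find the threshold for methods that select their own $D$ between fixed bounds.

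**Keywords:** Weight Decay, Preconditioning, AdamW, PL condition, Lower Bounds

## 1 Introduction

Training a model usually means solving

$$\min_{w\in\mathbb R^d}f(w).\tag{1}$$

Methods in the style of AdamW [2] rescale the gradient by a diagonal matrix and shrink the weights separately. Without momentum, their step is

$$w_{t+1}=w_t-\eta D_t^{-1}\nabla f(w_t)-\eta\lambda w_t,\qquad \alpha I\preccurlyeq D_t\preccurlyeq\Gamma I.\tag{2}$$

Kreinin, Babkin, Statkevich, Beznosikov and Gasnikov [1] interpret (2) as a preconditioned gradient step for

$$\tilde F(w)=f(w)+\tilde r(w),\qquad \tilde r(w)=\tfrac12w^\top Qw,\qquad Q=\lambda D,\tag{3}$$

with $D=D_t$. Their Theorem 2 asserts linear convergence to the minimum $\tilde F^*$ whenever $f$ is smooth and PL. This is an attractive hypothesis, since PL inequalities for overparameterized networks are proved for the unregularized loss [5]. The proof in [1], however, applies the PL inequality to $\tilde F$, which need not inherit it.

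This leaves three questions. *What does the PL condition on the loss guarantee for the target (3), if any algorithm may be used? How does the answer depend on the entries of the preconditioner? Does it help that a method such as (2) chooses its own target?*

### 1.1 Related works

Without regularization, the PL condition gives linear convergence of gradient descent [3, 4]. A matching deterministic oracle lower bound is known [6], as is the exact rate for steps up to $1/L$ [7]. Sums of PL functions need not be PL [8], and Crane and Roosta [9] replace the ridge penalty by one that retains the inequality. These results do not determine what is achievable after the inequality is lost.

The closest positive results are the path-length bounds of Bolte et al. [10], Oymak and Soltanolkotabi [11], and Gupta et al. [12]. With early stopping they yield the ratio $(1+L/a)/(1+\mu/b)$ for (3), as we explain in Section 3. Work on AdamW itself characterizes its possible limits [13] or gives counterexamples for that particular iteration [14, 15]. We know of no earlier approximation threshold for (3) under the PL condition.

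We use three classical ideas. Hiding a direction from a local oracle comes from [16] and its randomized successors, such as [17]. Our convex relaxation is a rescaled sup-convolution of Lasry and Lions [18]; see [19] for algorithmic uses of their envelopes. Exhaustive search over a few nonconvex directions follows Vavasis [20].

### 1.2 Contributions

All results concern quadratic weight decay and exact oracles, under Assumptions 1–3 below.

– **An exact threshold.** We give an algorithm and a lower bound that meet at $\rho$, for every decay strength and every ratio $b/a$ (Theorems 1 and 2).

– **Bounds for each preconditioner.** Up to constants in the exponent, a budget of $e^k$ queries allows an algorithm to disregard the $k$ smallest entries of $D$, and no more (Theorems 2 and 3).

– **The limit of self-selected targets.** If the method chooses a diagonal $D$ with entries in $[\alpha,\Gamma]$, the threshold is the value of $\rho$ at $a=b=\lambda\Gamma$ (Theorem 4). In particular, when $\mu<L$ and $\lambda\Gamma<L$, no rule for $D_t$ makes Theorem 2 of [1] valid.

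## 2 Main part

### 2.1 The target function and how to approximate it

**Assumption 1.** *(Curvature) The function $f$ is differentiable, $0<\ell\le L$, and for all $x,y$,*

$$-\tfrac\ell2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac L2\|x-y\|^2 .$$

The case $\ell=L$ is the usual $L$-Lipschitz gradient.

**Assumption 2.** *(PL condition) We have $\min f=0$ and $\|\nabla f(w)\|^2\ge2\mu f(w)$ for all $w$, where $0<\mu<L$.*

The square is missing from the printed assumption in [1], but is present in the proof there.

**Assumption 3.** *(Decay matrix) The matrix $Q$ is diagonal and positive definite.*

When $Q$ is prescribed, we order its entries as $q_1\le\dots\le q_d$. An *algorithm with $N$ queries* knows all parameters and may be randomized. It receives the value and all derivatives of $f$ at no more than $N$ adaptively chosen points, and returns a point $\hat w$. It *attains ratio $\varrho$* if $\tilde F(\hat w)\le\varrho\tilde F^*$. Our own algorithms are deterministic and use only values and gradients.

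For $a,b>0$ define

$$\rho(a,b)=1+\frac ba\cdot\frac{L-\mu}{\mu+b}\cdot\frac{(\ell-a)_+}{L+\ell}.\tag{4}$$

This is nonincreasing in $a$. Also $a\rho(a,b)=a+C(\ell-a)_+$ with $C<1$ independent of $a$. Hence $a\rho(a,b)$ is nondecreasing, that is,

$$\rho(a,b)\le\Lambda\,\rho(\Lambda a,b)\qquad(\Lambda\ge1).\tag{5}$$

Throughout, $h=\sqrt{2f}$. We first need two facts about a gradient step.

**Lemma 1.** *(Gradient step) Let Assumptions 1, 2 hold, and let $0<\tau\le1/L$, $g=\nabla f(w)$ and $z=w-\tau g$. Then*

$$f(z)\le(1-\mu\tau)\big(f(w)-\tfrac\tau2\|g\|^2\big),\qquad h(z)+\sqrt\mu\,\|z-w\|\le h(w).$$

The first inequality gives the rate $(1-\mu\tau)^2$ of [7], and the second is a path-length bound in the manner of [10–12]. We claim no novelty for this lemma.

For $0<c<\ell$ put

$$\tau=\frac{\ell-c}{\ell(L+c)},\qquad\theta=1-L\tau,\qquad\sigma=\frac{\theta}{1-\mu\tau}.\tag{6}$$

Then $\theta,\sigma\in(0,1)$, and direct substitution gives

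$$1+\ell\tau=\frac{\theta\ell}c,\qquad\frac\tau\theta=\frac{\ell-c}{c(L+\ell)},\qquad\frac1\sigma=\rho(c,b)+\big(\rho(c,b)-1\big)\frac\mu b.\tag{7}$$

**Lemma 2.** *(Global minorant) Let Assumptions 1, 2 hold, and take the parameters (6). For all $w,x$, with $g=\nabla f(w)$ and $z=w-\tau g$,*

$$f(x)\ge\sigma f(z)+\theta\langle g,x-z\rangle-\tfrac c2\|x-z\|^2 .$$

Thus the negative curvature of a lower model can be reduced from $\ell$ to any $c$, at the price of the factor $\sigma$. If $c<q_1$, adding $\tilde r$ makes the model convex. The first phase of Algorithm 1 finds a point $z$ that nearly minimizes its own model. The second phase lowers the loss while controlling the growth of $\tilde r$.

**Algorithm 1** Modified weight decay followed by early stopping

*Require:* $aI\preccurlyeq Q\preccurlyeq bI$ with $0<a\le\ell$, accuracy $\varepsilon$, number of steps $T$.

1. Set $c=a/(1+\varepsilon/3)$ and take $\tau,\theta,\sigma$ from (6). Set $\nu=\sigma\rho(c,b)$, $m=(L-\ell)/2$ and $P=\theta Q^{-1}-\tau I$.
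2. From $w_0=0$, make $T$ steps
$$w_{t+1}=w_t-(I+mP)^{-1}\big(P\nabla f(w_t)+w_t\big).$$
3. Set $z=w_T-\tau\nabla f(w_T)$.
4. From $z$, run gradient descent on $f$ with step $1/L$. Stop when $h\le\nu h(z)$ or the path length reaches $(1-\nu)h(z)/\sqrt\mu$, shortening the last step so that this length is not exceeded. Return the final point.

For $\ell=L$, step 2 has the form (2), with $\eta\lambda=1$ and $P$ in place of $\eta D_t^{-1}$. However, $P$ can be indefinite: in coordinates with $q_i>\theta/\tau$, the gradient term points uphill.

### 2.2 Attainable accuracy for a prescribed preconditioner

**Theorem 1.** *Let Assumptions 1–3 hold, let $aI\preccurlyeq Q\preccurlyeq bI$ with $0<a\le\ell$, and let $\varepsilon\in(0,1]$. For a suitable $T$, Algorithm 1 attains ratio $(1+\varepsilon)\rho(a,b)$, and its number of queries is*

$$\mathcal O\left(\Big(\frac La+\frac L{\ell\varepsilon}\Big)\ln\frac{L+b}{a\varepsilon}\right).$$

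If $q_1>\ell$, one takes $a=\ell$, for which $\rho=1$.

The lower bound starts from a function of two variables. Define $\omega\in(0,\pi/2)$ by

$$\frac{\sin^2\omega}\mu-\frac{\cos^2\omega}\ell=\frac1L,\qquad\text{equivalently}\qquad\cot^2\omega=\frac{\ell(L-\mu)}{\mu(L+\ell)}.\tag{8}$$

Let $\phi_\mu$ be even in $y$, and for $y\ge0$ set

$$2\phi_\mu(s,y)=\begin{cases}\mu s^2-\ell y^2,& s\ge\frac\ell\mu y\tan\omega&\text{(sector I)},\\ L(s\sin\omega-y\cos\omega)^2,&-y\tan\omega\le s\le\frac\ell\mu y\tan\omega&\text{(sector II)},\\ L(s^2+y^2),& s\le-y\tan\omega&\text{(sector III)}.\end{cases}$$

**Lemma 3.** *(Planar loss) The function $\phi_\mu$ is nonnegative, satisfies Assumption 1, and obeys $(\partial_s\phi_\mu)^2\ge2\mu\phi_\mu$. For $a,b>0$ put*

$$E(s,y)=2\phi_\mu(s,y)+b(1-s)^2+ay^2,\qquad V(b)=(1/\mu+1/b)^{-1}.$$

*Then $E(s,0)\ge V(b)$ for all $s$, while $E(s,y)=V(b)/\rho(a,b)$ at some point with $y\ge0$.*

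Using $y$ therefore gains the factor $\rho$. Since the derivative in $s$ alone supplies the PL inequality, we can hide the direction of $y$ without violating it.

For orthonormal $e,u\in\mathbb R^d$ and $\delta\in(0,1)$, let $\Pi=I-ee^\top$ and

$$t_u(w)=\beta\big(\langle u,w\rangle-\delta\|\Pi w\|\big),\qquad\beta=\big((1+\delta)^2+\delta L/\ell\big)^{-1/2}.$$

**Lemma 4.** *(Hidden direction) Fix $e$, $\delta$, $\mu'\in(\mu,L)$ and $\gamma>0$. There is a $C^\infty$ function $f_0$ such that, for every unit $u\perp e$, some $C^\infty$ function $f_u$ satisfies Assumptions 1, 2, equals $f_0$ on a neighborhood of $\{t_u\le0\}$, and obeys*

$$\Big|\sqrt{2f_u(w)}-\sqrt{2\phi_{\mu'}\big(1-\langle e,w\rangle,\ t_u(w)_+\big)}\Big|\le\gamma\quad\text{for all }w.\tag{9}$$

**Theorem 2.** *Let $Q$ satisfy Assumption 3, let $1\le k<d$, and let $\varepsilon\in(0,1]$. For every algorithm with $N$ queries there is a $C^\infty$ loss satisfying Assumptions 1, 2 such that*

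$$\mathbb P\left[\tilde F(\hat w)\le\frac{\rho(q_k,q_d)}{1+\varepsilon}\,\tilde F^*\right]\le(N+1)\exp\left(-\frac{k\varepsilon^2\ell^2}{128L^2}\right).$$

Taking $Q=\operatorname{diag}(a,\dots,a,b)$ and $k=d-1$ shows that the constant in Theorem 1 is exact. For other spectra, Theorem 2 has the following counterpart.

**Theorem 3.** *Let Assumptions 1–3 hold, let $0\le k<d$, and let $\varepsilon\in(0,1]$. The ratio $(1+\varepsilon)\rho(q_{k+1},q_d)$ is attained by the best of at most*

$$\Big(1+\log_2\Big(1+\frac L{q_1}\Big)\Big)\prod_{i=1}^k\sqrt{\frac{54\,q_{k+1}}{\varepsilon q_i}}$$

*runs of Algorithm 1 on auxiliary problems, each with $a=\min\{q_{k+1},\ell\}$, $b=q_d$ and accuracy $\varepsilon/3$.*

For example, let $d\to\infty$ with $\mu,\ell,L$ and $q_d=b$ fixed and $q_1$ bounded away from zero. Suppose the empirical distribution of the $q_i$ converges weakly to a law whose support starts at $a_*$. Then $o(d)$ entries lie below any $a<a_*$, and $\Omega(d)$ lie below any $a>a_*$. So the infimum of the ratios attainable with $e^{o(d)}$ queries is exactly $\rho(a_*,b)$. A few very small entries are harmless at this budget, whereas a single large entry changes the threshold whenever $a_*<\ell$.

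### 2.3 Attainable accuracy for a self-selected preconditioner

In (2) the target depends on the run. We therefore let the algorithm return both $\hat w$ and a diagonal $D$ with $\alpha I\preccurlyeq D\preccurlyeq\Gamma I$, and judge it by (3) with that $D$. Let $\bar q=d/\operatorname{tr}(Q^{-1})$ be the harmonic mean of the entries of $Q=\lambda D$.

**Theorem 4.** *Fix $\mu,\ell,L$, $\lambda>0$, $0<\alpha\le\Gamma$ and $\varepsilon\in(0,1]$. There is $c_1>0$, depending only on these numbers, with the following property. For every even $d$ and every such algorithm with $N$ queries, some $C^\infty$ loss satisfying Assumptions 1, 2 gives*

$$\mathbb P\left[\tilde F(\hat w)\le\frac{\rho(\bar q,\bar q)}{1+\varepsilon}\,\tilde F^*\right]\le(N+3)e^{-c_1d}.$$

The function $q\mapsto\rho(q,q)$ is nonincreasing, and $\bar q\le\lambda\Gamma$. On the other hand, Theorem 1 applies with $D=\Gamma I$. So the threshold for self-selected targets is exactly $\rho(\lambda\Gamma,\lambda\Gamma)$, and adapting the diagonal does not improve it.

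Theorem 4 covers exact-gradient AdamW, and Hessian-based preconditioners, whenever their matrices obey the stated bounds. To compare it with [1], we use the elementary estimate, proved in the Appendix,

$$\tilde F^*\le f(0)\le(1+L/q_1)\tilde F^*,\tag{10}$$

where $q_1$ is the smallest entry of $Q$. If $\ell=L$ and $\lambda\Gamma<L$, the threshold exceeds one. By (10), the error $\tilde F(\hat w)-\tilde F^*$ can then exceed a fixed fraction of the initial error at $w_0=0$ after exponentially many steps. This excludes the dimension-free linear rate in Theorem 2 of [1].

## 3 Examples

We compare (4) with the ratio obtained from known path-length bounds. Along the gradient flow of $f$ from zero, $h$ decreases by at least $\sqrt\mu$ per unit length. Stopping at the best time gives $\tilde F\le f(0)/(1+\mu/b)$, and (10) then gives the ratio $\rho_0=(1+L/a)/(1+\mu/b)$. For $a\le b$,

$$\rho-1\le\frac{(\ell-a)_+}{L+\ell}(\rho_0-1).$$

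The table evaluates both formulas with $L=1$. No simulations are involved.

| Situation | $\mu$ | $\ell$ | $a$ | $b$ | $\rho_0$ | $\rho$ |
|---|---|---|---|---|---|---|
| Scalar preconditioner | 0.1 | 1 | 0.1 | 0.1 | 5.5 | 3.025 |
| Unequal entries | 0.1 | 1 | 0.01 | 0.1 | 50.5 | 23.275 |
| Well-conditioned loss | 0.99 | 1 | 0.0001 | 0.01 | 100.01 | ≈ 1.50 |
| Nearly convex loss | 0.1 | 0.02 | 0.01 | 0.1 | 50.5 | ≈ 1.44 |

For ordinary weight decay, with $Q=\lambda I$ and $\lambda\le\ell=L$, the threshold simplifies to

$$\rho=\frac{(L+\mu)(L+\lambda)}{2L(\mu+\lambda)}.$$

Here $P\to I/L$ as $\varepsilon\to0$. So, in the limit, Algorithm 1 trains with decay $L$ whatever the prescribed $\lambda$, then turns the decay off and stops early.

## 4 Conclusion

For a smooth PL loss, the target of preconditioned weight decay can be approximated efficiently to any factor above (4), and in the worst case to no factor below it. Letting the method select its own diagonal preconditioner gives the same threshold as fixing the largest admissible one. These results concern global function values and do not rule out fast convergence to stationary points. We have not optimized the query count of Theorem 1, or matched the constants in the exponents of Theorems 2 and 3.

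## 5 Appendix

We use two standard consequences of Assumption 1.

First, $\nabla f$ is $L$-Lipschitz, and $w\mapsto\nabla f(w)-mw$ is $\frac{L+\ell}2$-Lipschitz for $m=\frac{L-\ell}2$.

Second, if $f\ge0$, the upper bound at $x=y-\nabla f(y)/L$ gives $\|\nabla f\|^2\le2Lf$. Hence $h$ is $\sqrt L$-Lipschitz. In particular, for all $w$,

$$h(0)\le h(w)+\sqrt L\|w\|\le\sqrt{(1+L/q_1)\,2\tilde F(w)}.$$

Together with $\tilde F(0)=f(0)$, this proves (10).

### 5.1 Proofs of lemmas

*Proof of Lemma 1.* If $h(z)=0$, both claims follow from $\|g\|^2\le2Lf(w)$. Assume $h(z)>0$.

Follow $\dot y=\nabla f(y)/\|\nabla f(y)\|$ from $y(0)=z$. The curve has unit speed and stays in $\{f\ge f(z)\}$, where the gradient is bounded away from zero. It therefore exists for all $t\ge0$. By Assumption 2, $h(y(t))\ge h(z)+\sqrt\mu\,t$.

Since $L\le1/\tau$, Assumption 1 gives, for every $y$,

$$f(y)\le f(w)+\langle g,y-w\rangle+\frac{\|y-w\|^2}{2\tau}=f(w)-\frac\tau2\|g\|^2+\frac{\|y-z\|^2}{2\tau}.$$

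Substituting $y(t)$, we obtain

$$\big(h(z)+\sqrt\mu\,t\big)^2\le2f(w)-\tau\|g\|^2+t^2/\tau .$$

The choice $t=\tau\sqrt\mu\,h(z)/(1-\mu\tau)$ gives the first claim. The choice $t=\tau\|g\|$ gives the second. □

*Proof of Lemma 2.* Since $\theta+L\tau=1$, the Cauchy–Schwarz inequality gives, for every $y$,

$$2f(y)\le\big(h(x)+\sqrt L\|y-x\|\big)^2\le\frac{2f(x)}\theta+\frac{\|y-x\|^2}\tau .$$

Write $y=w+v$ and $\Delta=x-z$, so that $y-x=\tau g+v-\Delta$. Bounding $f(y)$ from below by Assumption 1 at $w$, we get

$$\frac{f(x)}\theta\ge f(w)-\frac\tau2\|g\|^2+\langle g,\Delta\rangle-\frac\ell2\|v\|^2-\frac{\|v-\Delta\|^2}{2\tau}.$$

Take $v=\Delta/(1+\ell\tau)$. The last two terms then sum to $-\frac{\ell}{2(1+\ell\tau)}\|\Delta\|^2$, which is $-\frac c{2\theta}\|\Delta\|^2$ by (7). By Lemma 1, the first two terms sum to at least $f(z)/(1-\mu\tau)$. Multiplying by $\theta$ finishes the proof. □

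*Proof of Lemma 3.* Write $\phi=\phi_\mu$, $S=\sin^2\omega$ and $C=\cos^2\omega$.

**Regularity.** The ray between sectors I and II is spanned by $(\sin\omega/\mu,\cos\omega/\ell)$. By (8), both formulas have gradient $(\sin\omega,-\cos\omega)$ at this point. The ray between II and III is spanned by $(-\sin\omega,\cos\omega)$, where both gradients equal $L(-\sin\omega,\cos\omega)$. The values agree by Euler's identity for homogeneous functions. Formulas I and III are even in $y$, so $\phi$ is $C^1$ on the plane. Each piece has Hessian eigenvalues in $[-\ell,L]$, which gives Assumption 1.

In sector I we have $2\phi\ge\mu s^2\big(1-\frac{\mu C}{\ell S}\big)$, and the bracket is positive by (8). Hence $\phi\ge0$ everywhere. Moreover, $2\phi(x)\ge c_0\|x\|^2$ on sectors I and III for some $c_0>0$. The ray $s=y\cot\omega$, $y>0$, lies inside sector II, and $\phi$ vanishes on it.

**PL inequality.** In sector I, $(\partial_s\phi)^2=\mu^2s^2\ge2\mu\phi$. In sector II, $(\partial_s\phi)^2=2LS\phi$. In sector III, $s^2\ge S(s^2+y^2)$, so $(\partial_s\phi)^2\ge2LS\phi$. Finally, $LS\ge\mu$ by (8).

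**Values.** We have $E(s,0)\ge\mu s^2+b(1-s)^2\ge V(b)$, with equality at $s=b/(\mu+b)$. This also settles the case $a\ge\ell$. For $a<\ell$, put

$$W=\frac1L+\frac Sb+\frac Ca,\qquad\xi=\frac{\sin\omega}W,\qquad s=1-\frac{\xi\sin\omega}b,\qquad y=\frac{\xi\cos\omega}a .$$

Then $s\sin\omega=\xi(1/L+C/a)>0$ and $s\sin\omega-y\cos\omega=\xi/L$. The condition $s\le\frac\ell\mu y\tan\omega$ becomes $1/L\le\frac\ell a(S/\mu-C/\ell)$, which holds by (8). So the point lies in sector II, and $E(s,y)=\xi^2W=S/W$. Using (8) once more,

$$\frac WS=\frac1\mu+\frac1b+\cot^2\omega\,\Big(\frac1a-\frac1\ell\Big)=\frac{\rho(a,b)}{V(b)}.\qquad\square$$

*Proof of Lemma 4.* Write $\phi=\phi_{\mu'}$.

**Smoothing the planar loss.** Let $\zeta$ be a random vector with a smooth, rotation-invariant density supported in the unit disc. Set

$$\Phi(x)=\mathbb E\,\phi(x+\zeta)-\tfrac L2\mathbb E\,\zeta_1^2 .$$

Then $\Phi$ is smooth and even in $y$, and $-\ell I\preccurlyeq\nabla^2\Phi\preccurlyeq LI$. Also $|\Phi-\phi|\le L$ and $\|\nabla\Phi-\nabla\phi\|\le L$. Since $\partial_y\Phi(s,0)=0$, we have $\partial_y\Phi/y\in[-\ell,L]$ for $y>0$.

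We claim that, for a sufficiently large $y_0>1$,

$$\Phi\ge0\quad\text{and}\quad(\partial_s\Phi)^2\ge2\mu\Phi\qquad\text{on }\{y\ge y_0\}.\tag{11}$$

If the unit disc around $x$ lies in sector II, then $\Phi$ and $\phi$ have the same value and gradient at $x$, and Lemma 3 applies. Otherwise the disc meets sector I or III, so $\sqrt{2\phi(x)}\ge\sqrt{c_0}(y_0-1)-\sqrt L$. For large $y_0$ this gives $\Phi(x)\ge\phi(x)-L>0$. Because $\mu'>\mu$, it also gives

$$|\partial_s\Phi|\ge\sqrt{2\mu'\phi}-L\ge\sqrt{2\mu(\phi+L)}\ge\sqrt{2\mu\Phi}.$$

This proves (11). Points of the zero ray with $y\ge y_0$ must belong to the first case, so $\Phi$ vanishes there.

**Smoothing the positive part.** Let $H$ be smooth and equal to $y_0^2/2$ on $(-\infty,1]$, with $H''$ nondecreasing and equal to $1$ on $[2,\infty)$. Put $\psi=\sqrt{2H}$. Then

$$\psi\ge y_0,\qquad\psi'^2+\psi\psi''=H''\le1,\qquad0\le\psi\psi'=H'\le t_+,\qquad|\psi(t)-t_+|\le y_0+2 .$$

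Moreover $\psi''\ge0$. Indeed, $\psi^3\psi''=2HH''-H'^2$ vanishes for $t\le1$ and has derivative $2HH'''\ge0$.

**The functions.** For $R>0$ define

$$f_u(w)=R^{-2}\Phi\big(R(1-\langle e,w\rangle),\ \psi(Rt_u(w))\big),\qquad f_0(w)=R^{-2}\Phi\big(R(1-\langle e,w\rangle),\ y_0\big).$$

They agree on the open set $\{t_u<1/R\}$. This set contains the line $\Pi w=0$, outside which $t_u$ is smooth. Hence $f_u$ is smooth.

The function $t_u$ is constant along $e$. So (11) gives $f_u\ge0$ and $\langle\nabla f_u,e\rangle^2\ge2\mu f_u$. Moving along $e$ reaches the zero ray, so $\min f_u=0$. This is Assumption 2.

Since $\sqrt{2\phi}$ is positively homogeneous and $\sqrt L$-Lipschitz, the left side of (9) is at most $\big(\sqrt{2L}+\sqrt L(y_0+2)\big)/R$. We choose $R$ to make this at most $\gamma$.

**Curvature.** By continuity it suffices to treat $\Pi w\ne0$. Take $v=v_1e+v'$ with $v'\perp e$. Put $j=\langle\nabla t_u,v\rangle$, $n=(-v_1,\psi'j)$ and $J=\partial_y\Phi/\psi\in[-\ell,L]$. Then

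$$v^\top\nabla^2f_u\,v=n^\top\nabla^2\Phi\,n+J\psi\psi''j^2+J\,\frac{\psi\psi'}R\,v^\top\nabla^2t_u\,v .$$

Since $\psi\psi''\ge0$ and $\psi'^2+\psi\psi''\le1$, the sum of the first two terms lies between $-\ell(v_1^2+j^2)$ and $L(v_1^2+j^2)$. Here $|j|\le\beta(1+\delta)\|v'\|$.

For the third term, $\psi\psi'/R\le\beta\|\Pi w\|$ and $|v^\top\nabla^2t_u\,v|\le\beta\delta\|v'\|^2/\|\Pi w\|$. Its absolute value is thus at most $L\beta^2\delta\|v'\|^2$. By the definition of $\beta$ and $\ell\le L$, the total lies in $[-\ell\|v\|^2,L\|v\|^2]$. □

### 5.2 Proofs of theorems

*Proof of Theorem 1.*

**The first phase contracts.** Its iteration map is

$$w\mapsto-(I+mP)^{-1}P\,\big(\nabla f(w)-mw\big).$$

Let $p=\theta/q-\tau$ be an entry of $P$, where $q\in[a,b]$. By (6) and (7), the numbers

$$A=1+Lp=\theta\Big(1+\frac Lq\Big),\qquad B=1-\ell p=\theta\ell\Big(\frac1c-\frac1q\Big)$$

are positive. Hence $1+mp=(A+B)/2>0$, and

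$$\frac{L+\ell}2\cdot\frac{|p|}{1+mp}=\frac{|A-B|}{A+B},\qquad\frac BA=\frac{\ell(q-c)}{c(q+L)}\in\Big[\frac{\ell\varepsilon}{6L},\frac{2\ell}a\Big].$$

With $K=2\ell/a+6L/(\ell\varepsilon)$, the map is therefore a contraction with factor at most $\frac{K-1}{K+1}\le e^{-2/K}$.

**Its fixed point bounds $\tilde F^*$ from below.** Let $w_\infty$ be the fixed point, and put $g=\nabla f(w_\infty)$ and $z_\infty=w_\infty-\tau g$. The equation $w_\infty+Pg=0$ says that $\theta g+Qz_\infty=0$. Put $G=\sigma f+\tilde r$. Adding $\tilde r(x)$ to Lemma 2 gives

$$\tilde F(x)\ge G(z_\infty)+\tfrac{a-c}2\|x-z_\infty\|^2\quad\text{for all }x .$$

Hence $G(z_\infty)\le\tilde F^*$, and $\|z_\infty\|^2\le2\tilde F^*/a$. By (7), $\tau/\theta\le1/(2c)\le1/a$. Therefore $\|w_\infty\|\le(1+b/a)\|z_\infty\|$.

The map $w\mapsto w-\tau\nabla f(w)$ is $2$-Lipschitz, and $\sqrt{2G}$ is $\sqrt{L+b}$-Lipschitz. So the point $z$ of step 3 satisfies

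$$\sqrt{2G(z)}\le\sqrt{2\tilde F^*}\left(1+2\Big(\frac{L+b}a\Big)^{3/2}e^{-2T/K}\right).$$

Thus $T=\mathcal O\big(K\ln\frac{L+b}{a\varepsilon}\big)$ steps give $G(z)\le(1+\varepsilon/3)\tilde F^*$.

**The second phase.** Write $\rho_c=\rho(c,b)>1$. The last identity in (7) gives

$$1-\nu=\sigma(\rho_c-1)\mu/b>0,\qquad1/\nu\le1+\mu/b.\tag{12}$$

By Lemma 1 and Assumption 2, each full step multiplies $h$ by at most $1-\mu/L$. The phase therefore ends within $1+\frac L\mu\ln\frac1\nu\le1+L/b$ steps.

Whichever stopping rule applies, the second inequality of Lemma 1 ensures that

$$h(\hat w)\le\nu h(z),\qquad\|\hat w-z\|\le(1-\nu)h(z)/\sqrt\mu .$$

Using $(x+y)^2\le\rho_cx^2+\frac{\rho_c}{\rho_c-1}y^2$ and then (12), we obtain

$$\begin{aligned}2\tilde F(\hat w)&\le\nu^2h(z)^2+\Big(\sqrt{2\tilde r(z)}+\sqrt{b/\mu}\,(1-\nu)h(z)\Big)^2\\&\le\nu^2h(z)^2+2\rho_c\tilde r(z)+\nu(1-\nu)h(z)^2=2\rho_cG(z).\end{aligned}$$

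By (5), $\rho_c\le(1+\varepsilon/3)\rho(a,b)$. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, the theorem follows. □

*Proof of Theorem 2.*

**The direction stays hidden.** Let $e,n_1,\dots,n_k$ be orthonormal, and let $u=k^{-1/2}\sum_j\xi_jn_j$ with independent uniform signs $\xi_j$. For any fixed $x$, Hoeffding's inequality gives

$$\mathbb P\big[\langle u,x\rangle>\delta\|\Pi x\|\big]\le e^{-k\delta^2/2}.\tag{13}$$

Run the algorithm on the function $f_0$ of Lemma 4. Its queries and output are independent of $u$. Except with probability at most $(N+1)e^{-k\delta^2/2}$, they all satisfy $t_u\le0$. On this event, induction over the queries shows that the run on $f_u$ with the same random seed is identical.

**The resulting gap.** Take $e$ to be the last coordinate vector and $n_1,\dots,n_k$ the first $k$ coordinate vectors. Put $a=q_k$, $b=q_d$ and $\delta=\varepsilon\ell/(8L)$. Then

$$\Lambda:=\frac1{\beta^2(1-\delta)^2}=1+\frac{(4+L/\ell)\delta}{(1-\delta)^2}\le1+\frac{40}{49}\varepsilon .$$

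Let $V'$ and $\rho'$ denote $V$ and $\rho$ with $\mu'$ in place of $\mu$. On the event above, $t_u(\hat w)\le0$. Also $\hat w^\top Q\hat w\ge b\langle e,\hat w\rangle^2$. So (9) and Lemma 3 give

$$\sqrt{2\tilde F(\hat w)}\ge\sqrt{V'(b)}-\gamma .$$

For $y\ge0$, the point $w=(1-s)e+\sqrt\Lambda\,yu$ has $t_u(w)=y$ and $w^\top Qw\le b(1-s)^2+\Lambda ay^2$. Choosing $(s,y)$ by Lemma 3 for the pair $(\Lambda a,b)$, we get

$$\sqrt{2\tilde F^*}\le\sqrt{V'(b)/\rho'(\Lambda a,b)}+\gamma .$$

As $\mu'\downarrow\mu$ and $\gamma\downarrow0$, the squared quotient of these two bounds tends to $\rho(\Lambda a,b)$. By (5), this is strictly larger than $\rho(a,b)/(1+\varepsilon)$. Fix $\mu'$ and $\gamma$, independently of the algorithm, so that the strict inequality persists.

The success probability, averaged over $u$, is then at most $(N+1)e^{-k\delta^2/2}$. Some fixed $u$ satisfies the same bound. □

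*Proof of Theorem 3.* If $f(0)=0$, return zero. Otherwise try all values $U=2^{-j}f(0)$ with integers $0\le j\le\log_2(1+L/q_1)$. By (10), one of them satisfies $\tilde F^*\le U\le2\tilde F^*$.

Let $\mathcal I=\{i:q_i<a\}\subseteq\{1,\dots,k\}$. If $\mathcal I$ is empty, Theorem 1 applies directly. Otherwise, for each $U$ consider the ellipsoid

$$\mathcal E=\Big\{x\in\mathbb R^{\mathcal I}:\sum_{i\in\mathcal I}q_ix_i^2\le2U\Big\}.$$

Choose a maximal $r_0$-separated subset of $\mathcal E$, where $r_0^2=\varepsilon U/(3a)$. Every semiaxis of $\mathcal E$ exceeds $r_0$. So the open balls of radius $r_0/2$ around the chosen points are disjoint and lie in $\frac32\mathcal E$. Comparing volumes bounds their number by $\prod_{i\in\mathcal I}\sqrt{54a/(\varepsilon q_i)}$, which is at most the product in the statement.

For each chosen $x$ put

$$F_x(w)=\tilde F(w)+\tfrac12\sum_{i\in\mathcal I}(a-q_i)(w_i-x_i)^2 .$$

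After a translation, $F_x$ is a target of the form (3), with entries in $[a,q_d]$, plus a nonnegative constant. Theorem 1 therefore gives a point $\hat w_x$ with

$$\tilde F(\hat w_x)\le F_x(\hat w_x)\le(1+\varepsilon/3)\,\rho(a,q_d)\min F_x .$$

For the correct $U$, the coordinates in $\mathcal I$ of a minimizer of $\tilde F$ lie in $\mathcal E$, and hence within $r_0$ of some chosen $x$. For that $x$,

$$\min F_x\le\tilde F^*+ar_0^2/2\le(1+\varepsilon/3)\tilde F^*.$$

Since $\rho(a,q_d)=\rho(q_{k+1},q_d)$, the best output has the required ratio. □

*Proof of Theorem 4.* Let $e_1,\dots,e_d$ be the coordinate vectors. Use the random direction from the proof of Theorem 2 with

$$k=d/2,\qquad e=d^{-1/2}(1,\dots,1),\qquad n_j=(e_{2j-1}-e_{2j})/\sqrt2 .$$

The small parameters $\delta$, $\gamma$ and $\mu'-\mu$ are fixed at the end.

Let $(\hat w,D)$ be the output of the run on $f_0$, and put $M=\bar qQ^{-1}$. Then $M$ is independent of $u$, and $\|M\|\le\Gamma/\alpha$. The matrix $M$ is diagonal with trace $d$, and all entries of $e$ and $u$ have absolute value $d^{-1/2}$. Therefore

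$$e^\top Me=u^\top Mu=1 .$$

Apply (13) to the queries, to $\hat w$, and to $\pm Me$. Except with probability at most $(N+3)e^{-d\delta^2/4}$, the runs on $f_0$ and $f_u$ coincide, $t_u(\hat w)\le0$, and $|u^\top Me|\le\delta\Gamma/\alpha$. We work on this event.

By Cauchy–Schwarz, $w^\top Qw\ge\langle e,w\rangle^2/(e^\top Q^{-1}e)=\bar q\langle e,w\rangle^2$. So (9) and Lemma 3 give

$$\sqrt{2\tilde F(\hat w)}\ge\sqrt{V'(\bar q)}-\gamma .$$

Now take $(s,y)$ from Lemma 3, with parameter $\mu'$ and $a=b=\bar q$. Since $V'(\bar q)\le\bar q$, we have $(1-s)^2+y^2\le1$. The point $w=M\big((1-s)e+yu\big)$ then satisfies $\|w\|\le\Gamma/\alpha$ and

$$\langle e,w\rangle=1-s+\mathcal O(\delta),\qquad t_u(w)=y+\mathcal O(\delta),\qquad w^\top Qw=\bar q\big((1-s)^2+y^2\big)+\mathcal O(\delta).$$

The implied constants depend only on the parameters fixed in the theorem. Since $\|\nabla\phi_{\mu'}(x)\|\le L\|x\|$, inequality (9) gives

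$$\sqrt{2\tilde F^*}\le\sqrt{V'(\bar q)/\rho'(\bar q,\bar q)+\mathcal O(\delta)}+\gamma .$$

As $\delta$, $\gamma$ and $\mu'-\mu$ tend to zero, the squared quotient of the two bounds tends to $\rho(\bar q,\bar q)$, uniformly for $\bar q\in[\lambda\alpha,\lambda\Gamma]$. Fix them, independently of $d$ and of the algorithm, so that it exceeds $\rho(\bar q,\bar q)/(1+\varepsilon)$ on this whole interval. Averaging over $u$ proves the theorem with $c_1=\delta^2/4$. □
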